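\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\x{{\bf x}}\def\z{{\bf z}}\def\u{{\bf u}}\def\m{{\bf m}}\def\e{{\bf e}}\def\w{{\bf w}}
\def\A{{\bf A}}\def\B{{\bf B}}\def\I{{\bf I}}\def\P{{\bf P}}\def\Hbf{{\bf H}}
\def\thetabf{{\boldsymbol\theta}}\def\mubf{{\boldsymbol\mu}}\def\Sigmabf{{\boldsymbol\Sigma}}
\def\Rset{{\mathbb R}}\def\E{{\mathbb E}}\def\F{{\mathcal F}}\def\T{{\mathcal T}}
\def\Var{\mathrm{Var}_\rho}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Regret Bound for Meta Learning\\ in Bandits within Shared Affine Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilaj, Dhouib and Maghsudi (2024) bound the expected transfer regret of projected LinUCB, a policy for linear bandit tasks whose parameters lie near a common affine subspace. We give a short, self-contained proof of their bound, both for a known subspace and for one learned by principal component analysis. The original argument relies on concentration of the mean, concentration of the covariance, and the Davis--Kahan theorem. We replace all three by one fact: among $t+1$ exchangeable points of a $p$-dimensional affine space, each has expected leverage at most $(p+1)/(t+1)$. The proof also shows that the eigengap assumption is unnecessary.
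\end{abstract}

\section{Introduction}

A recommender system learns what a user likes only by making suggestions and observing the response. Linear contextual bandits are a standard model of this situation \citep{li2010,abbasi2011}. When users arrive one after another and their preferences vary mainly in a few directions, experience with earlier users should reduce the exploration needed for the next one.

\citet{bilaj2024}, henceforth BDM, formalize this idea by drawing the task parameters from a distribution concentrated near a $p$-dimensional affine subspace of $\Rset^d$. Their \emph{projected LinUCB} policy fits a subspace to the estimates from $t$ completed tasks by \emph{principal component analysis (PCA)}, and regularizes the next task towards it. Their main result, Theorem~1, bounds the regret of this policy. Most of its proof goes into controlling the distance $W$ from the new task parameter to the fitted subspace. For that purpose they estimate, in turn, the errors of the mean, the covariance matrix, its eigenvectors and the projection.

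In this work, we bound $W$ without estimating any of those objects. PCA minimizes squared residuals, so the fitted subspace is close to the completed tasks. The residual is an affine function of the task parameter. On a $p$-dimensional affine space, the value of such a function at one sample point is controlled by its sum of squares over the sample times the \emph{leverage} of that point, and symmetry bounds the expected leverage. This costs a factor $\sqrt p$ in $W$, which the confidence radius absorbs. The rest of the proof uses one Gaussian integral and one determinant estimate, each applied to both the completed tasks and the new one.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:problem} and~\ref{sec:subspace} fix the model and the subspace estimate. Section~\ref{sec:linucb} describes the policy and states four lemmas and the theorem, all of which are proved in Appendix~\ref{app:proof}. The separate result of BDM on Thompson sampling is not treated here.

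\section{Related Work}\label{sec:related}

The within-task part of our argument is standard, and we include it so that no step rests on a quoted bandit result. The use of optimism and of the determinant as a potential follows \citet{dani2008} and \citet{abbasi2011}. Lemma~\ref{lem:mix} is the method of mixtures \citep{delapena2004,abbasi2011}, with the mixture taken over candidate parameters as in \citet{flynn2023}. Determinant bounds for direction-dependent regularization appear in \citet{valko2014}. \citet{jun2019} use two regularization levels on an estimated subspace and its complement, and \citet{cella2020} regularize towards a learned mean.

Concerning the subspace, BDM use the Davis--Kahan variant of \citet{yu2015}, and we know of no other proof of their theorem. The shortest alternative we can see among existing tools starts from Proposition~2.2 of \citet{reiss2020}, which bounds the excess reconstruction error of PCA for centered, exactly observed data. Its $1/t$ rate again rests on a Davis--Kahan type inequality. Using it here would also leave three estimates to carry out: the sampling error of the covariance, the effect of the regression errors on the covariance, and the error of the mean. The oracle inequalities in the same paper require moment and eigenvalue conditions that the present model does not provide.

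Another line of work obtains transfer guarantees without task diversity, for different algorithms that explore explicitly on ellipsoidal arm sets \citep{duong2024,duong2026}. The second of these papers compares the loss of online PCA on noisy estimates with that of the true subspace. The first step of our Lemma~\ref{lem:W} is a batch version of that comparison.

Averaging leverage scores over an exchangeable sample is a known device in linear regression \citep{forster2002,mourtada2021}. Our contribution is to apply it to the residual map of PCA, and to observe that the resulting estimate suffices for the full regret bound.

\section{Problem Formulation}\label{sec:problem}

The learner has completed $t\ge1$ tasks with parameters $\thetabf^*(1),\dots,\thetabf^*(t)\in\Rset^d$ and faces a new one with parameter $\thetabf^*=\thetabf^*(0)$. In round $k\in\{0,\dots,n-1\}$ it picks an arm $a_k$ from a set $\mathcal A_k$. Writing $\x_k=\x_{a_k}$ for the context of that arm, it observes $r_k=\x_k^\top\thetabf^*+\epsilon_k$. The completed tasks follow the same protocol.

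Let $\T$ be the $\sigma$-algebra generated by all $t+1$ parameters. Within a given task, let $\F_k$ be generated by $\T$ and by everything that precedes $\epsilon_k$, including the earlier tasks and the choice of $a_k$.

\begin{assumption}
The task parameters are i.i.d.\ with law $\rho$, mean $\mubf$, covariance $\Sigmabf$ and Euclidean norm at most $V$. All contexts have norm at most $1$. The noise satisfies $\E[e^{s\epsilon_k}\mid\F_k]\le e^{s^2/2}$ for all $s\in\Rset$.
\end{assumption}

The last condition holds for the independent $1$-subgaussian noise of BDM. Fix an orthogonal projection $\P$ of rank $p\ge1$, and put $\P^\perp=\I-\P$, $q=d-p$ and
\[
\Var=\E\norm{\P^\perp(\thetabf^*-\mubf)}^2 .
\]
The bounds are useful when $\Var$ is small, but the proof does not need this. With $a_k^*$ the best arm in $\mathcal A_k$, the expected transfer regret is
\[
\mathcal R(n)=\E\sum_{k=0}^{n-1}(\x_{a_k^*}-\x_k)^\top\thetabf^* ,
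\]
where the expectation covers the completed tasks as well as the new one.

\section{Subspace Learning}\label{sec:subspace}

As in Algorithm~1 of BDM, completed task $i$ is summarized by the ridge estimate from its $n$ rounds,
\[
\thetabf(i)=\A_n(i)^{-1}\sum_{k<n}r_k\x_k,\qquad \A_n(i)=\lambda\I+\sum_{k<n}\x_k\x_k^\top,\qquad \lambda=\frac1{nV^2}.
\]
Its arms may have been chosen by any rule. Let $\bar\thetabf$ be the average of these $t$ estimates. Let $\hat\P$ project onto $p$ leading eigenvectors of their sample covariance, and put $\hat\P^\perp=\I-\hat\P$. This is the projection that BDM analyze; their implementation approximates it incrementally.

The only property of PCA that we use is
\begin{equation}\label{eq:pca}
\sum_{i=1}^t\norm{\hat\P^\perp(\thetabf(i)-\bar\thetabf)}^2
\le\sum_{i=1}^t\norm{\P^\perp(\thetabf(i)-\bar\thetabf)}^2
\le\sum_{i=1}^t\norm{\P^\perp(\thetabf(i)-\mubf)}^2 .
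\end{equation}
The first inequality holds because the leading eigenvectors capture the most variance, and the second because the average minimizes the sum of squared deviations. When $\P$ and $\mubf$ are known, we instead set $\hat\P=\P$ and $\bar\thetabf=\mubf$. In both cases,
\[
W=\norm{\hat\P^\perp(\thetabf^*-\bar\thetabf)} .
\]

\section{Projection Meta Learning with LinUCB}\label{sec:linucb}

\subsection{Basics of LinUCB}

Write $\norm{\z}_\B^2=\z^\top\B\z$. Given a center $\m$ and a positive definite matrix $\B_0$, both $\F_0$-measurable, let $\hat\thetabf_k$ minimize
\[
L_k(\thetabf)=\norm{\thetabf-\m}_{\B_0}^2+\sum_{j<k}(r_j-\x_j^\top\thetabf)^2 ,
\]
and define
\[
\B_k=\B_0+\sum_{j<k}\x_j\x_j^\top,\qquad
Z_k=\norm{\hat\thetabf_k-\thetabf^*}_{\B_k}^2,\qquad
G_k=\log\frac{\det\B_k}{\det\B_0}.
\]
LinUCB with radius $\gamma_k$ plays an arm maximizing $\mathrm{UCB}(a)=\x_a^\top\hat\thetabf_k+\gamma_k\norm{\x_a}_{\B_k^{-1}}$.

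\subsection{LinUCB with Projection Bias}

Projected LinUCB uses the penalty $\lambda_1\norm{\hat\P^\perp(\thetabf-\bar\thetabf)}^2+\lambda_2\norm{\hat\P\thetabf}^2$. This corresponds to
\begin{equation}\label{eq:B0}
\m=\hat\P^\perp\bar\thetabf,\qquad \B_0=\lambda_1\hat\P^\perp+\lambda_2\hat\P .
\end{equation}
Its radius is
\begin{equation}\label{eq:radius}
\gamma_k=\sqrt{S_k+\log\frac1{\delta^2}}+\sqrt{\lambda_2}\,V+\frac{\lambda_1}{\sqrt{\lambda_2}}W,
\qquad
S_k=p\log\Bigl(1+\frac{k}{p\lambda_2}\Bigr)+q\log\Bigl(1+\frac{k}{q\lambda_1}\Bigr),
\end{equation}
where the last term is zero if $q=0$. This is the radius in Lemma~3 of BDM and in the proof of their theorem.\footnote{Their Algorithm~2 has $G_k$ in place of $S_k$ and omits the square root that their proof uses. With the root restored, our proof applies unchanged to that version. Both versions contain the true $W$. Their experiments substitute $2V$ for it, a variant that neither their proof nor ours covers.} We also keep their parameters,
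\[
\delta=1/n,\qquad \lambda_2=1/V^2,\qquad \lambda_1=1/\sqrt y,
\]
with $y>0$ specified in Theorem~\ref{thm:main}. Their algorithm requires $\lambda_1>\lambda_2$. We need only the weaker condition
\begin{equation}\label{eq:adm}
\lambda_1\ge\lambda_2\qquad\text{or}\qquad\norm{\bar\thetabf}\le V,
\end{equation}
which holds automatically when $\bar\thetabf=\mubf$.

\subsection{Analysis}

The first lemma accounts for the noise and the regularization bias together.

\begin{lemma}\label{lem:mix}
In any task, for any $\m$ and $\B_0$ as above, any arm selection rule and any $k\le n$,
\[
\E\bigl[e^{(Z_k-Z_0-G_k)/2}\bigm|\F_0\bigr]\le1 .
\]
\end{lemma}

The second bounds the log-determinant from both sides.

\begin{lemma}\label{lem:det}
Let $\B_0$ have the form \eqref{eq:B0}, with any orthogonal projection $\hat\P$ of rank $p$ and any $\lambda_1,\lambda_2>0$. Then
\[
\frac12\sum_{j<k}\min\bigl\{1,\norm{\x_j}^2_{\B_j^{-1}}\bigr\}\le G_k\le S_k .
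\]
\end{lemma}

Applied to a completed task, these two lemmas control its ridge estimate. Let $\lambda_{\min}$ be the smallest eigenvalue among $\A_n(1),\dots,\A_n(t)$, or any deterministic positive lower bound on it. Following BDM, put
\[
\beta_d=\frac1{\sqrt{\lambda_{\min}}}\left[\sqrt{d\log\Bigl(1+\frac{n^2V^2}{d}\Bigr)+2}+\sqrt{\frac1n}\right].
\]

\begin{lemma}\label{lem:ridge}
For $1\le i\le t$, the error $\eta_i=\norm{\thetabf(i)-\thetabf^*(i)}$ satisfies $\E[\eta_i^2/\beta_d^2\mid\T]\le1$.
\end{lemma}

The next lemma takes the place of the whole perturbation analysis.

\begin{lemma}\label{lem:W}
Let $Y_0=\Var+\beta_d^2+V^2/t$. For the learned subspace, $\E[W^2/Y_0]\le226\,p$.
\end{lemma}

BDM state their bound in terms of the eigengap $\Delta_\sigma=\sigma_p-\sigma_{p+1}$, where $\sigma_1\ge\dots\ge\sigma_d$ are the eigenvalues of $\Sigmabf$. With an absolute constant $C>0$, they define
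\[
Y=\Var+\beta_d^2\Bigl(1+64\sqrt{2p}\,\frac{V^2}{\Delta_\sigma}\Bigr)^2
+\biggl(\frac{2\log(2t)}t+\sqrt{\frac{2\log(2t)\Var}{t}}\biggr)^2
+\frac{128\,pV^2}{\Delta_\sigma^2}\cdot\frac{C\log(2t)}t .
\]
Since $\Delta_\sigma\le\operatorname{tr}\Sigmabf\le V^2$, the last summand is at least $C/(V^2t)$. Therefore
\begin{equation}\label{eq:YY}
Y\ge\min\{1,C/V^4\}\,Y_0 .
\end{equation}

\begin{theorem}\label{thm:main}
Under \eqref{eq:adm}, projected LinUCB satisfies
\[
\mathcal R(n)=\mathcal O\left(\sqrt n\left(p\log\Bigl(1+\frac{nV^2}{p}\Bigr)+q\,\E\log\Bigl(1+\frac{n\sqrt y}{q}\Bigr)\right)\right)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\P$ and $\mubf$ are known, and $y=\Var$;
\item[(b)] the subspace is learned, $\Delta_\sigma>0$, and $y=Y$;
\item[(c)] the subspace is learned, with no condition on the eigengap, and $y=Y_0$.
\end{enumerate}
The implied constant depends only on $V$.
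\end{theorem}

\begin{remark}
The value $y$ is random only through $\lambda_{\min}$. BDM treat $\lambda_{\min}$ as a fixed number. The expectation on the right then disappears, and (a) and (b) are exactly the two assertions of their Theorem~1. Their implied constant also depends on $V$. Case (c) is additional, and by \eqref{eq:YY} its bound is at least as good as that of (b), up to the constant.
\end{remark}

\begin{remark}
If $\Var=0$ in case (a), then $W=0$ almost surely and the proof works for every $y>0$. The choice $y=V^4/n^2$ makes the $q$-term at most $V^2$, so that only the $p$-term remains.
\end{remark}

Lemma~\ref{lem:W} does not imply Lemma~4 of BDM, because it multiplies $\Var$ by $p$. The theorem is unaffected by this loss. The distance $W$ enters the radius only through the summand $VW/\sqrt y$, and for $n\ge p$ the summand $\sqrt{S_n}$ is already at least of order $\sqrt p$.

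\section{Discussion and Outlook}

The regret bound of projected LinUCB does not require the learner to identify the shared subspace. It requires only that the fitted subspace pass near the next task, which follows from a good fit to the completed tasks and from exchangeability.

The proof uses PCA only through the outer inequality in \eqref{eq:pca}. It therefore extends to any routine whose sum of squared residuals is within a constant factor of the minimum. Proving such a guarantee for the incremental method that BDM implement would bring that method under the theorem. Two limitations of the original result remain: the radius involves the unobserved $W$, and $\beta_d$ is small only if every completed task has explored all directions.

\appendix

\section{Notations}

\begin{center}
\begin{tabular}{l|l}
Notation & Meaning\\ \hline
$n$, $t$ & Rounds per task and number of completed tasks\\
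$p$, $q$ & Dimension and codimension of the subspace\\
$\thetabf^*(i)$, $\thetabf(i)$ & Parameter of task $i$ and its ridge estimate; the new task has index $0$\\
$\T$, $\F_k$ & $\sigma$-algebra of all task parameters, and the same with the history added\\
$Z_k$ & Squared estimation error in the norm given by $\B_k$\\
$G_k$, $S_k$ & Log-determinant ratio and its upper bound\\
$\eta_i$, $\beta_d$ & Ridge error in task $i$ and its scale\\
$W$ & Distance from $\thetabf^*$ to the affine subspace used by the policy\\
$y$ & Tuning value ($\Var$, $Y$ or $Y_0$), with $\lambda_1=1/\sqrt y$
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
For fixed $\thetabf$, let $M_k(\thetabf)=e^{(L_k(\thetabf^*)-L_k(\thetabf))/2}$. Then $M_{k+1}(\thetabf)/M_k(\thetabf)=e^{s\epsilon_k-s^2/2}$, where $s=\x_k^\top(\thetabf-\thetabf^*)$ is $\F_k$-measurable. Hence $\E[M_k(\thetabf)\mid\F_0]\le M_0(\thetabf)$. Since $L_k(\thetabf)=L_k(\hat\thetabf_k)+\norm{\thetabf-\hat\thetabf_k}^2_{\B_k}$, we have
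\[
\int_{\Rset^d}M_k(\thetabf)\,d\thetabf=\frac{(2\pi)^{d/2}\,e^{Z_k/2}}{\sqrt{\det\B_k}} .
\]
Integrate the inequality over $\thetabf$ using Tonelli's theorem, and divide by the $\F_0$-measurable number $\int M_0(\thetabf)\,d\thetabf$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
The lower bound follows from $\det\B_{j+1}=(1+\norm{\x_j}^2_{\B_j^{-1}})\det\B_j$ and from $\min\{1,s\}\le2\log(1+s)$ for $s\ge0$. For the upper bound, take an orthonormal basis whose first $p$ vectors span the range of $\hat\P$. The first $p$ diagonal entries of $\B_k$ sum to at most $p\lambda_2+k$, and the others to at most $q\lambda_1+k$. Hadamard's inequality and the AM--GM inequality give $\det\B_k\le(\lambda_2+k/p)^p(\lambda_1+k/q)^q$. Divide by $\det\B_0=\lambda_2^p\lambda_1^q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
In task $i$, take $\m={\bf 0}$ and $\B_0=\lambda\I$, so that $\hat\thetabf_n=\thetabf(i)$ and $\B_n=\A_n(i)$. Then $Z_0\le\lambda V^2=1/n$, and Lemma~\ref{lem:det} with the identity as projection gives
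\[
Z_0+G_n\le\kappa:=\frac1n+d\log\Bigl(1+\frac{n^2V^2}d\Bigr).
\]
Lemma~\ref{lem:mix} and Jensen's inequality yield $\E[Z_n\mid\T]\le\kappa$. Finally, $\lambda_{\min}\eta_i^2\le Z_n$ and $\lambda_{\min}\beta_d^2\ge\kappa$, so $\eta_i^2/\beta_d^2\le Z_n/\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
For $0\le i\le t$, let $\u_i=\mubf+\P(\thetabf^*(i)-\mubf)$ and $\xi_i=\norm{\thetabf^*(i)-\u_i}$, so that $\E\xi_i^2=\Var$. The residual map $f(\z)=\hat\P^\perp(\z-\bar\thetabf)$ is affine and $1$-Lipschitz. In particular, $W\le\xi_0+\norm{f(\u_0)}$.

\emph{Step 1: the total residual.} Put
\[
D=\sum_{i=1}^t\norm{\thetabf(i)-\u_i}^2\le2\sum_{i=1}^t(\xi_i^2+\eta_i^2).
\]
As $\P^\perp\u_i=\P^\perp\mubf$, inequality \eqref{eq:pca} gives $\sum_{i=1}^t\norm{f(\thetabf(i))}^2\le D$. The Lipschitz property then gives $\sum_{i=1}^t\norm{f(\u_i)}^2\le4D$. It also gives $\norm{f(\u_0)}^2\le(\norm{f(\u_1)}+2V)^2\le8D+8V^2$. Thus
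\[
\sum_{i=0}^t\norm{f(\u_i)}^2\le12D+8V^2 .
\]

\emph{Step 2: the share of the new task.} The points $\u_i$ lie in a $p$-dimensional affine space. So the vectors $(g(\u_0),\dots,g(\u_t))$, with $g:\Rset^d\to\Rset$ affine, form a subspace of $\Rset^{t+1}$ of dimension at most $p+1$. Let $\Hbf$ be the orthogonal projection onto it, and let $\e_0,\dots,\e_t$ be the standard basis. The leverages $h_i=\Hbf_{ii}=\norm{\Hbf\e_i}^2$ sum to at most $p+1$. Every $\w$ in the subspace satisfies $w_0^2=\langle\Hbf\e_0,\w\rangle^2\le h_0\norm{\w}^2$. This holds for all $g$ at once, so it applies to each coordinate of the data-dependent map $f$. Summing over coordinates and using Step~1,
\[
\norm{f(\u_0)}^2\le h_0\,(12D+8V^2).
\]
Insert this in $W^2\le2\xi_0^2+2\norm{f(\u_0)}^2$, and bound $Y_0$ from below by the appropriate one of its three summands:
\begin{equation}\label{eq:pathwise}
\frac{W^2}{Y_0}\le\frac{2\xi_0^2}{\Var}+h_0\left(16t+48\sum_{i=0}^t\frac{\xi_i^2}{\Var}+48\sum_{i=1}^t\frac{\eta_i^2}{\beta_d^2}\right).
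\end{equation}
If $\Var=0$, the $\xi_i$ vanish almost surely and their terms are omitted.

\emph{Step 3: symmetry.} The leverages are $\T$-measurable, and permuting the $t+1$ i.i.d.\ task parameters permutes them in the same way. For every nonnegative symmetric function $\Phi$ of these parameters, it follows that
\[
\E[h_0\Phi]=\frac1{t+1}\,\E\Bigl[\Phi\sum_{i=0}^th_i\Bigr]\le\frac{p+1}{t+1}\,\E\Phi .
\]
Taking $\Phi=1$ gives $t\,\E h_0\le p+1$, and taking $\Phi=\sum_{i=0}^t\xi_i^2$ gives $\E[h_0\Phi]\le(p+1)\Var$. Conditioning on $\T$ and using Lemma~\ref{lem:ridge} gives $\E[h_0\sum_{i=1}^t\eta_i^2/\beta_d^2]\le t\,\E h_0\le p+1$. The right side of \eqref{eq:pathwise} therefore has expectation at most $2+112(p+1)\le226\,p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\lesssim$ for an inequality up to a factor depending only on $V$. The claim is $\mathcal R(n)\lesssim\sqrt n\,\E S_n$. In all three cases,
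\begin{equation}\label{eq:Wy}
\E[W^2/y]\lesssim p .
\end{equation}
Indeed, the left side equals $1$ in case (a). Case (c) is Lemma~\ref{lem:W}, and case (b) follows from that lemma and \eqref{eq:YY}.

We first check the radius. By \eqref{eq:adm}, either $\lambda_1V^2\ge1$ or $W\le2V$. Either alternative gives the second inequality in
\[
Z_0=\lambda_2\norm{\hat\P\thetabf^*}^2+\lambda_1W^2\le1+\lambda_1W^2\le(1+\lambda_1VW)^2 .
\]
The radius \eqref{eq:radius} equals $\sqrt{S_k+2\log n}+1+\lambda_1VW$, so $\gamma_k^2\ge G_k+2\log n+Z_0$ by Lemma~\ref{lem:det}. Lemma~\ref{lem:mix} and Markov's inequality give $\Pr(Z_k>\gamma_k^2)\le1/n$. No round has regret above $2V$, so the rounds with $Z_k>\gamma_k^2$ contribute at most $2V$ to $\mathcal R(n)$ in total.

In every other round, the Cauchy--Schwarz inequality gives
\[
\x_{a_k^*}^\top\thetabf^*\le\mathrm{UCB}(a_k^*)\le\mathrm{UCB}(a_k)\le\x_k^\top\thetabf^*+2\gamma_k\norm{\x_k}_{\B_k^{-1}} .
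\]
The regret of such a round is thus at most $2\Gamma\min\{1,\norm{\x_k}_{\B_k^{-1}}\}$, where
\[
\Gamma=\sqrt{S_n+2\log n}+1+V+VW/\sqrt y\ \ge\ \max\{\gamma_k,V\}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:det}, these regrets sum to at most $2\Gamma\sqrt{2nS_n}$. Taking expectations, and using Cauchy--Schwarz once more together with \eqref{eq:Wy},
\begin{equation}\label{eq:final}
\mathcal R(n)\le2V+2\sqrt{2n\,\E S_n\,\E\Gamma^2}\lesssim1+\sqrt{n\,\E S_n\,(\E S_n+\log n+p)} .
\end{equation}

It remains to absorb $1$, $\log n$ and $p$. The function $\varphi(s)=s\log(1+nV^2/s)$ is increasing, and $S_n\ge\varphi(p)$. If $n\ge p$, then $\varphi(p)\ge p\log(1+V^2)$ and $\varphi(p)\ge\varphi(1)\ge\min\{1,V^2\}\log(1+n)$. Hence $1+\log n+p\lesssim\E S_n$, and \eqref{eq:final} gives the claim. If $n<p$, then $S_n\ge\varphi(n)=n\log(1+V^2)$, and the claim follows from $\mathcal R(n)\le2nV$.
\end{proof}

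\end{document}
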